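# On Polyhedral Signomial-Free Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Intersection cuts for Signomial Programming (SP) are derived from signomial-free sets, i.e., convex sets whose interior contains no solution of a constraint $u^\beta\le v^\gamma$. The maximal signomial-free sets obtained by linearization are curved unless the constraint is convex. We ask for which exponents a polyhedron can be maximal, or nearly maximal, in the non-negative orthant. We write the constraint with both sides of equal degree and first prove a dichotomy. Either polyhedra come within every multiplicative factor $\kappa>1$ of maximality, or no polyhedron comes within any finite factor. A finite packing condition on the exponents decides which case holds. Secondly, we study exact maximality. If the entries of $\gamma$ can be partitioned into groups whose sums are the entries of $\beta$, then there are maximal polyhedra, and they give cuts in closed form. When $\beta$ has two or three entries, this condition is also necessary, and testing it is NP-complete. For any larger number of entries, we show by an example that it is not necessary.

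**Keywords:** MINLP, signomial programming, intersection cuts, maximal $\mathcal S$-free sets, polyhedral approximation

## 1. Introduction

A signomial term is a function $x^\alpha:=\prod_{j=1}^n x_j^{\alpha_j}$ of positive variables with real exponents. The constraints of an SP problem are inequalities between linear combinations of such terms. Global solvers give each term its own variable $y$ and relax the inequalities $y\le x^\alpha$ and $y\ge x^\alpha$. Once the negative powers are cleared, either inequality defines a *signomial set*

$$\mathcal S:=\{(u,v)\in\mathbb R^h_+\times\mathbb R^l_+ : u^\beta\le v^\gamma\},\qquad \beta\in\mathbb R^h_{++},\ \gamma\in\mathbb R^l_{++}. \tag{1}$$

Throughout, we use the homogeneous form $\|\beta\|_1=\|\gamma\|_1=1$, which is reached by adding at most one variable (Section 2). We write $[p]:=\{1,\dots,p\}$, $H:=[h]$, $L:=[l]$, $\beta(I):=\sum_{i\in I}\beta_i$ and $\gamma(J):=\sum_{j\in J}\gamma_j$. For $\kappa>0$, let $\kappa\star\mathcal C:=\{(u,\kappa v):(u,v)\in\mathcal C\}$.

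**Definition 1.** *A full-dimensional closed convex subset $\mathcal C$ of the non-negative orthant is signomial-free, or simply free, if $\operatorname{int}(\mathcal C)\cap\mathcal S=\emptyset$. For $\kappa\ge1$, a free set $\mathcal C$ is $\kappa$-maximal if every free set containing $\mathcal C$ lies in $\kappa\star\mathcal C$. It is maximal if it is $1$-maximal.*

Larger free sets give stronger intersection cuts [4]. The factor $\kappa$ bounds, in relative terms, how much a free set can still be enlarged.

Xu, D'Ambrosio, Haddad Vanier and Liberti [10, 11] proved that linearizing $v^\gamma$ at a point $\check v>0$ gives a maximal free set,

$$\Big\{(u,v)\ge0 : u^\beta\ge \check v^\gamma\sum_{j\in L}\gamma_jv_j/\check v_j\Big\}. \tag{2}$$

See [9] for related cuts for factorable functions. For $h\ge2$, the set (2) is not a polyhedron, and its step lengths are roots of nonlinear equations. In contrast, all full-dimensional maximal lattice-free sets are polyhedra [6]. For a quadratic inequality, Muñoz, Paat and Serrano characterized the maximal free sets [7, 8] and, in the homogeneous case, those that are polyhedra [7, Theorem 1.3]. We know of no such result on polyhedrality for general exponents. We show that it depends on their additive structure.

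**Definition 2.** *A pattern is an inclusion-preserving map $N:2^H\to2^L$ such that $N(\emptyset)=\emptyset$ and*

$$\sigma(I):=\gamma(N(I))-\beta(I)\ge0\qquad\text{for all } I\subseteq H.$$

*A set $I$ is tight if $\sigma(I)=0$. A pair $(I,j)$ is critical if $I$ is inclusion-minimal subject to $j\in N(I)$. A packing scheme is a pattern in which $I$ is tight for every critical pair $(I,j)$. We say that $\gamma$ refines $\beta$ if $L$ has a partition $J_1,\dots,J_h$ with $\gamma(J_i)=\beta_i$ for all $i$.*

One may view the $\beta_i$ as bin capacities and the $\gamma_j$ as item sizes. A refinement is then an exact packing, and it gives the packing scheme $N(I)=\bigcup_{i\in I}J_i$. In a general scheme, different sets of bins may claim the same item.

**Theorem 3.** *For any exponents in homogeneous form, the following are equivalent.*

*(a) There is a packing scheme.*

*(b) For every $\kappa>1$, there is a $\kappa$-maximal free polyhedron.*

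*(c) For some $\kappa\ge1$, there is a $\kappa$-maximal free polyhedron.*

*(d) There are a maximal free set $\mathcal C$, a polyhedron $\mathcal Q$ and $\kappa\ge1$ with $\mathcal Q\subseteq\mathcal C\subseteq\kappa\star\mathcal Q$.*

*Moreover, any set $\mathcal C$ as in (d) admits such a polyhedron $\mathcal Q$ for every $\kappa>1$.*

Averkov, Basu and Paat [2] study a related distinction between finite and infinite approximation factors, for families of lattice-free sets and a different measure of strength. Our second result concerns $\kappa=1$.

**Theorem 4.** *For exponents in homogeneous form, the following hold.*

*(i) If $\gamma$ refines $\beta$, then there is a maximal free polyhedron.*

*(ii) If $h\le3$ or $l\le h$, and $\gamma$ does not refine $\beta$, then no free polyhedron is $\kappa$-maximal for any $\kappa$.*

*(iii) For every $h\ge4$, there are rational exponents with a maximal free polyhedron such that $\gamma$ does not refine $\beta$.*

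*(iv) For fixed $h\ge2$ and rational exponents, deciding the conditions of Theorem 3 is NP-complete. Deciding whether a maximal free polyhedron exists is NP-hard, and it is NP-complete for $h\in\{2,3\}$.*

For example, the constraint $y\le x^\alpha$ with $\alpha\in\mathbb R^n_{++}$ and $\|\alpha\|_1>1$ has $h=2$ in homogeneous form. It has a maximal free polyhedron if and only if some entries of $\alpha$ sum to $1$. Thus $y\le\sqrt{x_1x_2}\,x_3^2$ has one, whereas $y\le(x_1x_2)^{2/3}$ has no $\kappa$-maximal polyhedron for any $\kappa$.

When $l>h\ge4$, we leave open whether the existence of a packing scheme always allows $\kappa=1$ in Theorem 3.

## 2. Nearly Maximal Sets

A full-dimensional closed convex subset of the orthant is free if and only if $v^\gamma\le u^\beta$ holds on it. By Zorn's lemma, every free set lies in a maximal one.

A *monotone cone* is a closed convex cone in the orthant that contains, along with $(u,v)$, every $(u',v')$ with $u'\ge u$ and $0\le v'\le v$. The smallest monotone cone containing a free set $\mathcal C$ is free, and it is $\kappa$-maximal if $\mathcal C$ is. In particular, maximal free sets are monotone cones. If $\mathcal C$ is a polyhedron, this smallest cone is the intersection of $\operatorname{cl}\operatorname{cone}(\mathcal C)+(\mathbb R^h_+\times\mathbb R^l_-)$ with the orthant. It therefore has the form

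$$\mathcal Q(G):=\{(u,v)\ge0 : a\cdot u\ge b\cdot v\ \text{ for all }(a,b)\in G\}$$

for a finite set $G\subseteq\mathbb R^h_+\times\mathbb R^l_+$.

If the two sides of a constraint have different degrees, we multiply the side of lower degree by a power of a new variable and then normalize the exponents. The map $\mathcal C\mapsto\operatorname{cl}\operatorname{cone}(\mathcal C\times\{1\})$ is a bijection from the original free sets to the new free cones. It preserves inclusion and polyhedrality in both directions, so maximal free polyhedra correspond to each other.

We first show that the tangent inequality at a point close to $\mathcal S$ is almost valid, with an error independent of the position of the point. Let $g:=\min_j\gamma_j$, and for $\lambda\ge1$ define $\omega(\lambda)$ by

$$\frac1{\omega(\lambda)}:=\sup_{s>0}\frac{\lambda^{-1}(1+s/g)^g-1}{s}.$$

The supremum is positive, and it is at most $1$ by Bernoulli's inequality. Fixing a small $s$ shows that $\omega(\lambda)\to\omega(1)=1$ as $\lambda\to1$.

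**Lemma 5.** *Let $\mathcal D$ be a free cone, and let $(p,q)\in\mathcal D$ be a positive point with $p^\beta\le\lambda q^\gamma$. Then every $(u,v)\in\mathcal D$ satisfies*

$$\sum_{j\in L}\gamma_j\frac{v_j}{q_j}\le\omega(\lambda)\sum_{i\in H}\beta_i\frac{u_i}{p_i}.$$

*Proof.* Put $y_j:=v_j/q_j$, $Y:=\sum_j\gamma_jy_j$ and $X:=\sum_i\beta_iu_i/p_i$. We may assume $Y>0$. For $t>0$ we have $(p+tu,q+tv)\in\mathcal D$, so freeness and the AM-GM inequality give

$$\prod_j(1+ty_j)^{\gamma_j}\le\lambda(1+tX).$$

Since $0\le y_j\le Y/g$, concavity gives $\log(1+ty_j)\ge(gy_j/Y)\log(1+tY/g)$. Hence the left-hand side is at least $(1+tY/g)^g$. With $t=s/Y$, we get $(1+s/g)^g\le\lambda(1+sX/Y)$ for all $s>0$, i.e., $X/Y\ge1/\omega(\lambda)$. ∎

It follows that maximality is stable: a free set that almost contains a maximal one is almost contained in it.

**Proposition 6.** *Let $\mathcal C$ be a maximal free set, $\mathcal D$ a free set and $\lambda\ge1$. If $\mathcal C\subseteq\lambda\star\mathcal D$, then $\mathcal D\subseteq\omega(\lambda)\star\mathcal C$.*

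*Proof.* We may enlarge $\mathcal D$ to a free monotone cone. Write $\omega:=\omega(\lambda)$ and fix $(u,v)\in\mathcal D$. For a positive point $(p,q)\in\mathcal C$ and $t\ge0$, put

$$p(t):=p+tu,\qquad q(t):=q+tv/\omega,\qquad f(t):=\log\big(p(t)^\beta/q(t)^\gamma\big).$$

The point $(p(t),q(t)/\lambda)$ lies in $\mathcal D$. Whenever $f(t)\le0$, Lemma 5 applies at this point and gives

$$\lambda\sum_j\gamma_j\frac{v_j}{q_j(t)}\le\omega\sum_i\beta_i\frac{u_i}{p_i(t)},$$

which implies $f'(t)\ge0$. As $f(0)\ge0$, the function $f$ is never negative.

Positive points are dense in $\mathcal C$, so the closure of $\mathcal C+\mathbb R_+(u,v/\omega)$ is free. By maximality, $(u,v/\omega)\in\mathcal C$. ∎

We also obtain a test for maximality, in the spirit of the exposing sequences of [7].

**Lemma 7.** *Let $\mathcal Q(G)$ be free. Suppose that for every $(a,b)\in G$ there are positive points $(p^n,q^n)\in\mathcal Q(G)$ and numbers $s_n>0$ such that*

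$$(p^n)^\beta/(q^n)^\gamma\to1,\qquad s_n\beta_i/p^n_i\to a_i\ \ (i\in H),\qquad s_n\gamma_j/q^n_j\to b_j\ \ (j\in L).$$

*Then $\mathcal Q(G)$ is maximal.*

*Proof.* Let $\mathcal D\supseteq\mathcal Q(G)$ be a maximal free set. Apply Lemma 5 to $\mathcal D$ at $(p^n,q^n)$, multiply by $s_n$ and pass to the limit. This shows that $a\cdot u\ge b\cdot v$ holds on $\mathcal D$. ∎

## 3. Packing Schemes

In this section, we show that whether a free cone $\mathcal Q(G)$ is within a finite factor of maximality depends only on which of its coefficients are non-zero.

Let $N:2^H\to2^L$ be inclusion-preserving with $N(\emptyset)=\emptyset$ and $N(H)=L$. Every pattern has these properties. Define

$$\tau_j(u):=\min_{I:\ j\in N(I)}\ \max_{i\in I}u_i\qquad(j\in L).$$

The map $\tau$ is continuous and non-decreasing. The minimum is attained at a set $I$ for which $(I,j)$ is critical.

The next two lemmas are an elementary case of the principle that monomial ratios on a semialgebraic set are governed by its tropicalization; see, e.g., [3].

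**Lemma 8.** *Let $N$ be a pattern, $u>0$ and $I_t:=\{i:u_i\le t\}$. Then*

$$\log\frac{u^\beta}{\tau(u)^\gamma}=\int_0^\infty\sigma(I_t)\,\frac{dt}{t}. \tag{3}$$

*Consequently, $\tau(u)^\gamma\le u^\beta$ for all $u\ge0$. For $u>0$ and $\emptyset\ne I\subsetneq H$, we also have*

$$\tau(u)^\gamma\le\Big(\frac{\max_{i\in I}u_i}{\min_{i\notin I}u_i}\Big)^{\sigma(I)}u^\beta. \tag{4}$$

*Proof.* We have $\tau_j(u)\le t$ if and only if $j\in N(I_t)$. Thus, for $R\ge\max_iu_i$,

$$\log\frac R{u^\beta}=\int_0^R\beta(I_t)\frac{dt}t,\qquad \log\frac R{\tau(u)^\gamma}=\int_0^R\gamma(N(I_t))\frac{dt}t.$$

Subtracting gives (3). The integrand in (3) is non-negative, and $I_t=I$ whenever $\max_{i\in I}u_i\le t<\min_{i\notin I}u_i$. The remaining claims follow, using continuity when $u$ has zero entries. ∎

For a finite set $G$ as above, define

$$N_G(I):=\bigcup\{\operatorname{supp}b:(a,b)\in G,\ \operatorname{supp}a\subseteq I\}.$$

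Let $c$ be $h+l$ times the ratio of the largest to the smallest non-zero coefficient in $G$.

**Lemma 9.** *If $\mathcal Q(G)$ is free, then $N_G$ is a pattern, and its map $\tau$ satisfies*

$$\{(u,v)\ge0:v\le\tau(u)/c\}\subseteq\mathcal Q(G)\subseteq\{(u,v)\ge0:v\le c\,\tau(u)\}. \tag{5}$$

*Proof.* Full dimension gives $N_G(\emptyset)=\emptyset$. If $j\notin N_G(H)$, then $v_j$ can be increased without bound from an interior point, contrary to freeness. Hence $\tau$ is defined.

If $j\in N_G(I)$, some inequality in $G$ implies $v_j\le c\max_{i\in I}u_i$. This is the second inclusion. For the first, let $v\le\tau(u)/c$, let $(a,b)\in G$ with $b\ne0$, and put $I:=\operatorname{supp}a$. Then $b\cdot v\le\|b\|_1\max_{i\in I}u_i/c\le a\cdot u$.

Finally, given $I\subseteq H$, let $u$ equal $\varepsilon\in(0,1)$ on $I$ and $1$ elsewhere. Freeness at the point $(u,\tau(u)/c)$ gives $\varepsilon^{\sigma(I)}\le c$. Letting $\varepsilon\to0$ shows that $\sigma(I)\ge0$. ∎

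**Proposition 10.** *A free cone $\mathcal Q=\mathcal Q(G)$ is $\kappa$-maximal for some $\kappa$ if and only if $N_G$ is a packing scheme.*

*Proof. Sufficiency.* Let $\mathcal D\supseteq\mathcal Q$ be a free monotone cone, and let $(u,v)\in\mathcal D$ be positive. For a critical pair $(I,j)$, put $p:=\max_{i\in I}u_i$. Let $w$ equal $p$ on $I$ and $\max_{i\in H}u_i$ elsewhere. Then $\tau_j(w)\le p$. Since $I$ is tight, (3) gives $\tau(w)^\gamma=w^\beta$.

Both $(w,v)$ and $(w,\tau(w)/c)$ lie in $\mathcal D$, and so does their sum. Hence

$$2w^\beta\ge\big(v+\tau(w)/c\big)^\gamma\ge c^{-1}(cv_j/p)^{\gamma_j}\,w^\beta,$$

so $v_j\le\kappa p/c$ with $\kappa:=(2c)^{1/g}$. Minimizing over $I$ gives $v\le\kappa\tau(u)/c$. By (5) and density, $\mathcal D\subseteq\kappa\star\mathcal Q$.

*Necessity.* Suppose that $(I,j)$ is critical and $\sigma(I)>0$. Then $I$ and $I':=H\setminus I$ are non-empty. Given $\kappa\ge1$, choose $M>c\kappa$, and then $\Lambda\ge1$ with $\Lambda^{\sigma(I)}\ge c+M$. Put $\beta_*:=\min_i\beta_i$, $T:=2\Lambda cM/\beta_*$ and

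$$z:=(\mathbf 1_I+2T\,\mathbf 1_{I'},\ Me_j),$$

where $\mathbf 1_I$ is the indicator vector of $I$ and $e_j$ is a unit vector. By (5), $z\notin\kappa\star\mathcal Q$. We show that $\mathcal Q+\mathbb R_+z$ is free, so that $\mathcal Q$ is not $\kappa$-maximal. By homogeneity, it suffices to check the points of $\mathcal Q+z$.

For $(u,v)\in\mathcal Q$, put

$$w:=u+\mathbf 1_I+T\,\mathbf 1_{I'},\qquad v':=v+Me_j,\qquad p:=\max_{i\in I}w_i,\qquad q:=\min_{i\in I'}w_i.$$

We must prove $(v')^\gamma\le(w+T\,\mathbf 1_{I'})^\beta$.

Suppose first that $q\ge\Lambda p$. All entries of $w$, and hence of $\tau(w)$, are at least $1$. So (5) gives $v'\le(c+M)\tau(w)$. By (4),

$$(v')^\gamma\le(c+M)\Lambda^{-\sigma(I)}w^\beta\le w^\beta,$$

which suffices.

Suppose now that $q<\Lambda p$. We claim that $((1+cM/p)w,\,v')\in\mathcal Q$. Only the inequalities $(a,b)\in G$ with $b_j>0$ need checking. As $(I,j)$ is critical, there are two possibilities:

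- $\operatorname{supp}a=I$. Then $a\cdot w\ge b_jp/c$, so $(cM/p)\,a\cdot w\ge b_jM$.
- $\operatorname{supp}a$ meets $I'$. Then $a\cdot w\ge a\cdot u+b_jT/c\ge a\cdot u+b_jM$.

In both cases $(1+cM/p)\,a\cdot w\ge b\cdot v'$, which proves the claim. By freeness, $(v')^\gamma\le(1+cM/p)w^\beta$. On the other hand, $T/q\le1$, so

$$\frac{(w+T\,\mathbf 1_{I'})^\beta}{w^\beta}\ge\Big(1+\frac Tq\Big)^{\beta_*}\ge1+\frac{\beta_*T}{2q}=1+\frac{\Lambda cM}{q}\ge1+\frac{cM}p.$$

This completes the second case. ∎

## 4. Polyhedral Approximation

We now improve a finite factor to a factor arbitrarily close to $1$. Approximation in the Hausdorff distance does not suffice, because it does not control $v^\gamma/u^\beta$ near the boundary of the orthant. We therefore approximate several projections of a free cone simultaneously.

**Proposition 11.** *Let $N$ be a pattern, let $K\ge1$, and let $\mathcal C$ be a free cone on which $v\le K\tau(u)$. For every $\lambda>1$, there is a polyhedral cone $\mathcal P\supseteq\mathcal C$ in the orthant on which $v^\gamma\le\lambda u^\beta$.*

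*Proof.* For non-empty $I\subseteq H$, let $\pi_I$ be the projection onto the coordinates $u_i$, $i\in I$, and $v_j$, $j\in N(I)$. The closed convex cone $\mathcal C_I:=\operatorname{cl}\pi_I(\mathcal C)$ is the intersection of a sequence of homogeneous half-spaces. Let $\mathcal P_n$ consist of the points $z=(u,v)\ge0$ such that, for every $I$,

- $\pi_I(z)$ lies in the first $n$ of these half-spaces, and
- $v_j\le K\sum_{i\in I}u_i$ for all $j\in N(I)$.

Each $\mathcal P_n$ is a polyhedral cone containing $\mathcal C$, and $v\le Kh\,\tau(u)$ holds on it. If the statement fails, then there are points $z^n=(u^n,v^n)\in\mathcal P_n$ with

$$\lambda(u^n)^\beta<(v^n)^\gamma\le Kh\,\tau(u^n)^\gamma\le Kh\,(u^n)^\beta. \tag{6}$$

In particular, $z^n>0$.

*Separating the scales.* We sort the coordinates by order of magnitude, as with the tiers of [1]. Pass to a subsequence on which every ratio $u_i^n/u_{i'}^n$ converges in $[0,\infty]$. This gives a partition $B_1,\dots,B_r$ of $H$ and positive scales $s^n_1,\dots,s^n_r$ such that

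$$s^n_k/s^n_{k+1}\to0\quad(k<r),\qquad u^n_i/s^n_k\to\bar u_i\in(0,\infty)\quad(i\in B_k).$$

Put $I_0:=\emptyset$, $I_k:=B_1\cup\dots\cup B_k$ and $J_k:=N(I_k)\setminus N(I_{k-1})$. By (6), the ratio $\tau(u^n)^\gamma/(u^n)^\beta$ is bounded away from zero. Hence (4) forces every $I_k$ to be tight, and so

$$\gamma(J_k)=\beta(B_k)\qquad(k\in[r]). \tag{7}$$

For $j\in J_k$, the sequence $v^n_j/s^n_k$ is bounded, and we may assume that it converges to some $\bar v_j$. By (7), the scales cancel in the first inequality of (6). Therefore

$$\bar v^\gamma\ge\lambda\bar u^\beta, \tag{8}$$

and in particular $\bar v>0$.

Let $\bar z^k$ agree with $(\bar u,\bar v)$ on the block $(B_k,J_k)$ and vanish elsewhere. Then $\pi_{I_k}(z^n)/s^n_k\to\pi_{I_k}(\bar z^k)$. This limit lies in every half-space chosen for $I_k$, so $\pi_{I_k}(\bar z^k)\in\mathcal C_{I_k}$.

*Reassembling the blocks.* Fix $\delta\in(0,1)$. We show by induction on $k$ that there are $(u,v)\in\mathcal C$ and $t_1,\dots,t_k>0$ with

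$$u_i<(1+\delta)t_m\bar u_i,\qquad v_j>(1-\delta)t_m\bar v_j\qquad(m\le k,\ i\in B_m,\ j\in J_m). \tag{9}$$

For $k=0$, take the origin. Suppose that $z\in\mathcal C$ satisfies (9) for $k-1$. Then $z+t_k\bar z^k$ satisfies (9) for $k$ when $t_k$ is large. Its image under $\pi_{I_k}$ lies in the convex cone $\mathcal C_{I_k}$, so it is a limit of images of points of $\mathcal C$. The inequalities (9) are strict and involve only coordinates kept by $\pi_{I_k}$. Hence some point of $\mathcal C$ satisfies them.

For $k=r$, freeness of $\mathcal C$ together with (7) and (9) gives $(1-\delta)\bar v^\gamma\le(1+\delta)\bar u^\beta$. For small $\delta$, this contradicts (8). ∎

*Proof of Theorem 3.* The implication (b)⇒(c) is trivial. For (c)⇒(a), pass to the smallest monotone cone containing the polyhedron and apply Proposition 10.

(a)⇒(d). Given a packing scheme $N$, let

$$\mathcal Q:=\Big\{(u,v)\ge0:\ \sum_{i\in I}u_i\ge hv_j\ \text{ for all }I\subseteq H,\ j\in N(I)\Big\}.$$

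This cone is full-dimensional and satisfies $v\le\tau(u)$, so it is free by Lemma 8. Its pattern is $N$, so it is $\kappa$-maximal for some $\kappa$ by Proposition 10. Any maximal free set $\mathcal C\supseteq\mathcal Q$ satisfies (d).

(d)⇒(b). Let $\mathcal C$ be as in (d). The polyhedron in (d) is full-dimensional, hence free. Applying Lemma 9 to the smallest monotone cone containing it shows that $\mathcal C$ satisfies the hypothesis of Proposition 11.

Now take any $\kappa>1$, and choose $\lambda>1$ with $\lambda\omega(\lambda)\le\kappa$. Let $\mathcal P$ be given by Proposition 11. Then $\mathcal Q:=\lambda^{-1}\star\mathcal P$ is a free polyhedron, and $\mathcal C\subseteq\lambda\star\mathcal Q$. By Proposition 6 and the monotonicity of $\mathcal C$, every free set $\mathcal D\supseteq\mathcal Q$ satisfies

$$\mathcal D\subseteq\omega(\lambda)\star\mathcal C\subseteq(\kappa/\lambda)\star\mathcal C\subseteq\kappa\star\mathcal Q.$$

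So $\mathcal Q$ is $\kappa$-maximal. Taking $\mathcal D=\mathcal Q$ also shows that $\mathcal Q':=(\lambda/\kappa)\star\mathcal Q$ satisfies $\mathcal Q'\subseteq\mathcal C\subseteq\kappa\star\mathcal Q'$, which is the last claim. ∎

## 5. Maximal Polyhedra

We begin with the polyhedra given by a refinement.

**Proposition 12.** *Let $J_1,\dots,J_h$ partition $L$ with $\gamma(J_i)=\beta_i$, and let $(\check u,\check v)>0$ satisfy $\check u^\beta=\check v^\gamma$. Then*

$$\Big\{(u,v)\ge0:\ \beta_i\frac{u_i}{\check u_i}\ge\sum_{j\in J_i}\gamma_j\frac{v_j}{\check v_j}\ \text{ for all }i\in H\Big\} \tag{10}$$

*is a maximal free set.*

*Proof.* By AM-GM, the $i$-th inequality implies $(u_i/\check u_i)^{\beta_i}\ge\prod_{j\in J_i}(v_j/\check v_j)^{\gamma_j}$. Multiplying over $i$ proves freeness. Lemma 7 applies to the $i$-th inequality with $s_n=1/n$, at the points obtained from $(\check u,\check v)$ by dividing $\check u_i$ and the $\check v_j$, $j\in J_i$, by $n$. ∎

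**Proposition 13.** *Suppose that $N$ is a packing scheme. Then every set $I$ with $|I|\le2$ is tight, and $l\ge h$. If $h\le3$ or $l=h$, then $\gamma$ refines $\beta$.*

*Proof.* A non-tight set $I$ occurs in no critical pair, so $N(I)=\bigcup_{i\in I}N(I\setminus\{i\})$. For $|I|=1$, this gives $N(I)=\emptyset$, contrary to $\sigma(I)\ge0$. Hence singletons are tight. For $|I|=2$, it then gives $\sigma(I)\le0$, so pairs are tight too. If $h\le3$, all the sets $[i]$ are tight, and the sets $J_i:=N([i])\setminus N([i-1])$ form a refinement.

Next, if $(I,j)$ is critical and $i\in I$, then

$$\gamma_j\le\gamma(N(I))-\gamma(N(I\setminus\{i\}))\le\beta_i.$$

Thus every $j\in N(\{i:\beta_i\le t\})$ has $\gamma_j\le t$, and consequently

$$\gamma(\{j:\gamma_j\le t\})\ge\beta(\{i:\beta_i\le t\})\qquad(t>0).$$

Integrating against $dt/t^2$ gives $l\ge h$. If $l=h$, the two step functions coincide, so $\gamma$ is a permutation of $\beta$. ∎

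For $h=4$, a packing scheme need not have a tight triple. We use this to construct a maximal polyhedron without a refinement. For readability, we use integer exponents of total degree $112$ on each side.

Let $\beta=(28,28,28,28)$. Below, $e$ ranges over the six pairs in $[4]$, and $\bar e:=[4]\setminus e$. The vector $v$ has fourteen entries:

| Variables | Number | Exponent |
|---|---|---|
| $v_0$ | 1 | 28 |
| $v_i$, $i\in[4]$ | 4 | 3 |
| $v_e$ | 6 | 8 |
| $v_{e\vert\bar e}=v_{\bar e\vert e}$ | 3 | 8 |

Put $\theta:=7^{-6}$, $\varphi:=\frac17(\frac37)^4(\frac67)^2$ and $\mu:=\theta^6\varphi^8$. Let $\mathcal Q$ be the subset of the orthant defined by the ten inequalities

$$28u_i\ge28v_0\qquad(i\in[4]), \tag{11a}$$

$$28\sum_{i\in e}u_i\ge28v_0+8v_e+8v_{e|\bar e}+3\sum_{i\in e}v_i+3\theta\sum_{i\in\bar e}v_i\qquad(\text{all pairs }e). \tag{11b}$$

**Proposition 14.** *For these exponents, $\gamma$ does not refine $\beta$, and $\mu^{1/112}\star\mathcal Q$ is a maximal free set.*

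*Proof.* A group of exponents equal to $3$ or $8$ that sums to $28$ must use all four exponents equal to $3$. A refinement would need three disjoint such groups, so there is none.

*Freeness.* We show that $\mu v^\gamma\le u^\beta$ on $\mathcal Q$. By density and symmetry, we may assume that $u>0$ and that $a_i:=1/u_i$ satisfies $a_1\ge a_2\ge a_3\ge a_4$. Put

$$t:=\frac{2a_3a_4}{7(a_3+a_4)},\qquad r:=\frac{a_3+a_4}2-t.$$

Then $t<a_4$. Also $r\le6a_3/7$, since this is equivalent to $(a_3-a_4)(5a_3+7a_4)\ge0$. Add the inequalities (11b) with the non-negative multipliers

$$\lambda_{12}=a_2-r,\qquad\lambda_{13}=\lambda_{23}=\frac{a_3-t}2,\qquad\lambda_{14}=\lambda_{24}=\frac{a_4-t}2,\qquad\lambda_{34}=t,$$

together with $a_1-a_2$ times the inequality (11a) for $i=1$. The result has the form

$$112=\sum_i28a_iu_i\ge\sum_j\gamma_jb_jv_j.$$

By AM-GM, $b^\gamma v^\gamma\le1$. It remains to prove $b^\gamma\ge\mu a^\beta$.

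Let $\varepsilon:=a_3/a_2\in(0,1]$. Since $\sum_e\lambda_e\ge a_2$, we have

$$b_0\ge a_1,\quad b_1,b_2\ge a_2,\quad b_3\ge\theta a_2+(1-\theta)a_3,\quad b_4\ge\theta a_2,\quad b_{12},b_{12|34}\ge(1-\tfrac67\varepsilon)a_2.$$

These seven entries contribute at least $\theta^6(a_1a_2)^{28}F(\varepsilon)$ to $b^\gamma$, where

$$F(\varepsilon):=\big(1+(\theta^{-1}-1)\varepsilon\big)^3\big(1-\tfrac67\varepsilon\big)^{16}.$$

The function $\log F$ is concave on $[0,1]$, with $F(0)=1$ and $F(1)=49$. Hence $F(\varepsilon)\ge1$.

The other seven entries all have exponent $8$. They are $b_e=\lambda_e$ for $e\ne12$, and $b_{13|24}=b_{14|23}=r$. Put $m:=\sqrt{a_3a_4}$ and $\xi:=(a_3+a_4)/(2m)\ge1$. Then

$$t=\frac m{7\xi},\qquad r\ge\frac67m\xi,\qquad\frac{(a_3-t)(a_4-t)}4=\Big(\frac{3m}7\Big)^2\,\frac{35+\xi^{-2}}{36}\ge\Big(\frac{3m}7\Big)^2\xi^{-1/18},$$

where the last step is AM-GM. The product of these seven entries is therefore at least $\varphi m^7\xi^{8/9}\ge\varphi m^7$. They contribute at least $\varphi^8(a_3a_4)^{28}$, so $b^\gamma\ge\mu a^\beta$.

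*Maximality.* For $0<s\le s'\le1$, consider the point

$$u_1=v_0=s,\qquad u_2=v_1=v_2=v_{12}=v_{12|34}=s',\qquad v_3=v_4=s'/\theta,$$

$$u_3=u_4=1+s'/\theta,\qquad v_{34}=7,\qquad v_{13}=v_{14}=v_{23}=v_{24}=\tfrac73,\qquad v_{13|24}=v_{14|23}=\tfrac76.$$

It satisfies (11a), and it satisfies (11b) for $e=12$ with equality. For $e=34$, the right-hand side of (11b) is at most $56+48s'/\theta$. For the other pairs, it is at most $28s+28+12s'/\theta$. So the point lies in $\mathcal Q$. Moreover,

$$\frac{u^\beta}{\mu v^\gamma}=(1+s'/\theta)^{56}\to1\qquad(s'\to0).$$

Consider the vector with entries $s\beta_i/u_i$ and $s\gamma_j/v_j$. For $s=s'\to0$, it tends to the coefficient vector of (11b) for $e=12$. For $s=(s')^2\to0$, it tends to that of (11a) for $i=1$. The other inequalities follow by symmetry. After rescaling $v$ by $\mu^{1/112}$ and normalizing the exponents, Lemma 7 applies. ∎

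*Proof of Theorem 4.* Part (i) is Proposition 12. Part (ii) follows from Theorem 3 and Proposition 13.

Part (iii) for $h=4$ is Proposition 14. For $h>4$, add pairs of variables $(u_i,v'_i)$, $5\le i\le h$, with exponent $28$. Take the product of $\mu^{1/112}\star\mathcal Q$ with the cones $\{u_i\ge v'_i\ge0\}$. The product is free, and a refinement would still need three groups formed from the exponents $3$ and $8$. To apply Lemma 7 to an old inequality, set all new coordinates of its test points to $1$. For the new inequality with index $i$, change $u_i=v'_i$ to $s^2$ and use the scaling factor $s^2$.

For (iv), a packing scheme is a certificate of size $O(2^hl)$ that can be checked in polynomial time for fixed $h$. For hardness, take an instance $w_1,\dots,w_n$ of Partition [5], consisting of positive integers with sum $2W$. Before normalization, let

$$\beta=(W,W,3W,\dots,3W),\qquad\gamma=(w_1,\dots,w_n,3W,\dots,3W),$$

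with $h-2$ copies of $3W$ on each side. A solution of the instance gives a refinement, hence a maximal free polyhedron, hence a packing scheme. Conversely, $\{1\}$ is tight in any packing scheme, so $N(\{1\})$ solves the instance. Both problems are thus NP-hard. For $h\le3$, they coincide by (i) and (ii). ∎

## 6. Intersection Cuts

Suppose that $\gamma$ refines $\beta$. Let $\tilde z=(\tilde u,\tilde v)>0$ be a vertex of a linear relaxation with $\rho:=\tilde v^\gamma/\tilde u^\beta<1$. Write the points of its translated simplicial cone as $\tilde z+\sum_ks_kr^k$ with $s\ge0$.

Choose $(\check u,\check v):=(\rho\tilde u,\tilde v)$ in (10), so that $\tilde z$ is an interior point. By the AM-GM argument of Proposition 12, no point of $\mathcal S$ satisfies all $h$ inequalities of (10) strictly. The sign constraints may therefore be dropped when computing step lengths. The intersection cut is $\sum_k\psi(r^k)s_k\ge1$, where, for a ray $r=(r^u,r^v)$,

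$$\psi(r):=\frac1{1-\rho}\max\Big\{0,\ \max_{i\in H}\Big(\frac\rho{\beta_i}\sum_{j\in J_i}\gamma_j\frac{r^v_j}{\tilde v_j}-\frac{r^u_i}{\tilde u_i}\Big)\Big\}.$$

No nonlinear equation has to be solved.

For $h\ge2$, this cut cannot in general be obtained from the sets (2). Let $r$ agree with $(\check u,\check v)$ on the coordinates $u_i$ and $v_j$, $j\in J_i$, and vanish elsewhere. Then $\psi(r)=0$. Along $\tilde z+\eta r$, however, $u^\beta$ grows like $\eta^{\beta_i}$ with $\beta_i<1$, while the right-hand side in (2) grows linearly. Every set (2) containing $\tilde z$ in its interior therefore gives this ray a positive coefficient, whatever the linearization point.
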